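\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fct}[thm]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Sample complexity of neural networks without VC theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Usvyatsov's sample complexity bound for neural networks definable in an o-minimal expansion of the real field. The proof starts from the definition of o-minimality, and its only probabilistic tools are Hoeffding's inequality and a union bound.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\subsection{Introduction}

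An expansion of the ordered field $\R$ is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. A standard example is $\R_{an,exp}$, which defines the exponential and all restricted analytic functions.

Consider a binary neural network $\cC$ with $n$ inputs and $m\ge1$ weights, whose activations are all definable in one such structure. It computes a definable function $\cF\colon\R^n\times\R^m\to\{0,1\}$, and its hypothesis class is $\cH=\{\cF(\cdot,w):w\in\R^m\}$. The main theorem of Usvyatsov \cite[Section 4]{U} says that
\[
 O\left(\frac{m}{\eps^2}\log\frac{2m}{\eps^2}+\frac1{\eps^2}\log\frac4\delta\right)
\]
samples suffice for the empirical loss of every $h\in\cH$ to be within $\eps$ of its true loss, with probability at least $1-\delta$. The implied constant depends on $\cC$.

The proof in \cite{U} rests on two substantial results. The first is that $\cH$ has $O(k^m)$ restrictions to any $k$ points. This VC-density bound is due to Karpinski and Macintyre \cite{KM}, Wilkie (unpublished), and Johnson and Laskowski \cite{JL}; see also \cite{ADHMS}. The second converts this count into uniform convergence, by symmetrization, Massart's lemma and McDiarmid's inequality \cite[Chapter 26]{SB}. One can instead prove that $\cH$ has finite VC-dimension and quote the Vapnik--Chervonenkis theorem, as Kratsios et al.\ \cite{K} have recently done. The sharp form of that theorem even removes the factor $\log(1/\eps)$, but its proof requires chaining as well.

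\smallskip

In this note we use neither a count of restrictions nor symmetrization. Let $E$ be the set of examples that a hypothesis misclassifies, and let $T$ be the set of sample points in $E$. We find a set $B$, described by $2m$ sample points and one of a fixed finite list of formulas, with
\[
 T\subseteq B\subseteq E .
\]
Such a set exists because a finite intersection of intervals is the intersection of two of them, so that each weight can be traded for two sample points. There are few possible descriptions, and the rest of the sample is independent of each. Hence, with high probability, the empirical measure $\cD_S$ and the true distribution $\cD$ satisfy
\[
 \cD_S(E)=\cD_S(B)\le\cD(B)+\eps\le\cD(E)+\eps
\]
for all $E$ at once. The same argument for the complement of $E$ finishes the proof.

\smallskip

The ingredients have earlier sources. Sets like $B$ are the \emph{honest definitions} of Chernikov and Simon \cite[Theorems 11 and 21]{CS}, which Livni and Simon \cite{LS} applied to sample compression. Our Lemma \ref{lem:inner} is a one-sided version of Anderson's construction of distal cell decompositions \cite[Theorems 3.1 and 4.1]{A}, which also spends two parameters per coordinate; we do not need to construct the cells. Eliminating one coordinate at a time is also the method of \cite{JL,ADHMS}. The union bound over subsamples goes back to Littlestone and Warmuth \cite{LW} and Clarkson \cite{C}.

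What we add, and have not seen elsewhere, is that these ingredients give uniform convergence directly. An ordinary compression argument controls only the reconstructed hypothesis. The inclusion $B\subseteq E$ passes that control to every member of $\cH$.

Like the earlier proofs, ours uses the uniform finiteness property of o-minimal structures. This is usually obtained together with cell decomposition. We include a short direct proof over $\R$, so that no structure theory is assumed.

\section{The setting}

\subsection{Losses}

Let $Z=\R^n\times\{0,1\}$ be the space of labelled examples, and let $\cD$ be any Borel probability measure on $Z$. A sample $S=(z_1,\dots,z_k)$ consists of $k\ge1$ independent draws from $\cD$, and $\cD_S(A)=\frac1k|\{i:z_i\in A\}|$. For $h=\cF(\cdot,w)$ put
\[
 E_w=\{(x,y)\in Z:\cF(x,w)\ne y\}.
\]
The true and empirical losses of $h$ are $L_\cD(h)=\cD(E_w)$ and $L_S(h)=\cD_S(E_w)$. Logarithms are natural.

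\begin{fct}[Hoeffding \cite{H}]\label{fct:hoeffding}
Let $\eta>0$. In $k$ independent trials with success probability $p$, the probability of more than $k(p+\eta)$ successes is at most $e^{-2k\eta^2}$.
\end{fct}

\subsection{O-minimality}

Fix an o-minimal expansion of the real field in which $\cF$ is definable. Definitions may use parameters. A family of sets $(A_v)_{v\in V}$ is \emph{definable} if $V$ and $\{(z,v):v\in V,\ z\in A_v\}$ are definable. Thus $(E_w)$ and $(Z\setminus E_w)$ are definable families.

The following is classical \cite{vdD84,KPS,vdD}. A proof is given in Subsection \ref{sub:proof}, which readers who know the statement can skip.

\begin{fct}\label{fct:omin}
\textup{(a)} In a definable family of subsets of $\R$, the number of connected components is bounded.

\textup{(b)} Definable sets are Borel.
\end{fct}

\subsection{Trading weights for sample points}

The auxiliary parameter $u$ in the next lemma ranges over a definable set. It is needed only for the induction.

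\begin{lem}\label{lem:inner}
Let $(A_{w,u})$, with $w\in\R^m$, be a definable family of subsets of $Z$. There is a finite collection $\cB$ of definable families $(B_{s,u})$, with $s\in Z^{2m}$, such that for all $w,u$ and every finite nonempty $T\subseteq A_{w,u}$, some $B\in\cB$ and $s\in T^{2m}$ satisfy
\[
 T\subseteq B_{s,u}\subseteq A_{w,u}.
\]
\end{lem}

\begin{proof}
Suppose first that $m=1$, and put $W_{z,u}=\{w\in\R:z\in A_{w,u}\}$. By Fact \ref{fct:omin}(a), these sets have at most $K$ components, for some $K\ge1$. List the components from left to right as $I^1_{z,u},\dots,I^K_{z,u}$, padding with empty sets. Each $I^i$ is a definable family. (A point $t\in W$ is in the leftmost component of $W$ if and only if $[t',t]\subseteq W$ for all $t'\le t$ in $W$; remove this component and repeat.) Let $\cB$ consist of the families
\[
 B^{ij}_{a,b,u}=\{z\in Z: I^i_{a,u}\cap I^j_{b,u}\subseteq W_{z,u}\},
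 \qquad 1\le i,j\le K .
\]

Let $w,u,T$ be given. For $z\in T$, let $J_z$ be the component of $W_{z,u}$ containing $w$. The sets $J_z\cap(-\infty,w]$ form a finite chain under inclusion; choose $a\in T$ giving the smallest. Likewise choose $b\in T$ giving the smallest $J_z\cap[w,\infty)$. Then
\[
 w\in J_a\cap J_b\subseteq J_z\subseteq W_{z,u}\qquad\text{for all }z\in T .
\]
Take $i,j$ with $J_a=I^i_{a,u}$ and $J_b=I^j_{b,u}$. The displayed inclusions give $T\subseteq B^{ij}_{a,b,u}$, and $w\in J_a\cap J_b$ gives $B^{ij}_{a,b,u}\subseteq A_{w,u}$.

For $m>1$, apply this case to $w_1$, regarding $w_2,\dots,w_m$ as part of $u$. Then apply the induction hypothesis for $w_2,\dots,w_m$ to each of the finitely many resulting families, regarding $a,b$ as part of $u$. Each of the two steps passes to a subset that still contains $T$, and together they use $2+2(m-1)$ points of $T$.
\end{proof}

\subsection{Proof of Fact \ref{fct:omin}}\label{sub:proof}

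(a) As in the usual proof \cite[Chapter 3]{vdD}, we show that the size of a finite fibre is locally constant away from finitely many points. Over $\R$ this is quick, because a countable definable subset of $\R$ is finite.

A definable subset of $\R$ has a finite number $b$ of boundary points, and at most $2b+1$ components. So it suffices to show that in a definable family $(A_v)_{v\in\R^d}$ of \emph{finite} subsets of $\R$, the sizes are bounded. We use induction on $d$, the case $d=0$ being trivial. Write $v=(u,t)$ with $t\in\R$.

Call two finite subsets of $\R$ \emph{matched} if, for some $r>0$, the relation $|y-y'|<r$ is a bijection between them. Let $X_u$ be the set of $t$ for which there are $t'$ arbitrarily close to $t$ with $A_{u,t'}$ not matched to $A_{u,t}$. The family $(X_u)$ is definable, and $t\mapsto|A_{u,t}|$ is constant near each point outside $X_u$.

We claim that $X_u$ is finite. For each integer $i\ge0$ and each open interval $J$ with endpoints in $\Q\cup\{\pm\infty\}$, the definable set $\{t:|A_{u,t}\cap J|=i\}$ has finite boundary. Suppose that $t$ lies in none of these countably many boundaries. Then, for each such $J$, the function $t'\mapsto|A_{u,t'}\cap J|$ is constant near $t$. Choose $r>0$ so that the intervals $(y-r,y+r)$, $y\in A_{u,t}$, are disjoint, and choose rational open intervals $J_y$ with $y\in J_y\subseteq(y-r,y+r)$. Taking $J=J_y$ and $J=\R$, we see that for $t'$ near $t$ the set $A_{u,t'}$ consists of exactly one point from each $J_y$. It is therefore matched to $A_{u,t}$, and $t\notin X_u$. Thus $X_u$ is countable, hence finite.

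The finite set
\[
 G_u=\bigl\{\tfrac{x+x'}2+e:\ x,x'\in X_u\cup\{0\},\ e\in\{-1,0,1\}\bigr\}
\]
contains $X_u$ and meets every component of $\R\setminus X_u$. So each value of $t\mapsto|A_{u,t}|$ is attained on $G_u$, and is at most the size of $\bigcup_{t\in G_u}A_{u,t}$. These unions form a definable family of finite sets indexed by $u\in\R^{d-1}$, and the induction hypothesis bounds their sizes.

\smallskip

(b) Definable subsets of $\R$ are Borel. Assume the same for $\R^d$, and let $A\subseteq\R^d\times\R$ be definable, with fibres $A_u\subseteq\R$. Let $g_i(u)$ be the $i$th smallest boundary point of $A_u$, or $0$ if there is no such point. The sets $\{u:g_i(u)<q\}$ are definable, so $g_i$ is Borel. Every point of $A_u$ is an interior point or a boundary point. Hence $A$ is the union of the countably many Borel sets
\[
 \{u:J\subseteq A_u\}\times J
 \qquad\text{and}\qquad
 \{(u,g_i(u)):g_i(u)\in A_u\},
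\]
where $J$ is a rational open interval and $i\ge1$. \qed

\section{Sample complexity I}

We first bound the probability of a large deviation at a fixed sample size. Apply Lemma \ref{lem:inner}, with no auxiliary parameter, to $(E_w)$ and to $(Z\setminus E_w)$. Let $\cB$ be the union of the two resulting collections, and put $N=|\cB|$. This number depends only on the network.

\begin{thm}\label{thm:tail}
Let $\eps>0$ and $k\ge4m/\eps$. Outside a Borel set of samples of probability at most $Nk^{2m}e^{-k\eps^2/2}$, we have $|L_\cD(h)-L_S(h)|\le\eps$ for all $h\in\cH$.
\end{thm}

\begin{proof}
Fix $B\in\cB$ and indices $i_1,\dots,i_{2m}\in\{1,\dots,k\}$, not necessarily distinct. Put $s=(z_{i_1},\dots,z_{i_{2m}})$, and consider the event
\begin{equation}\label{eq:bad}
 \cD_S(B_s)>\cD(B_s)+\eps .
\end{equation}
It is Borel, by Fact \ref{fct:omin}(b) and Fubini's theorem. Condition on the draws at the chosen indices. Then $B_s$ is a fixed set, and the other draws fall in it independently with probability $p=\cD(B_s)$. We have conditioned on at most $2m\le k\eps/2$ draws, so \eqref{eq:bad} requires more than $k(p+\eps/2)$ successes among the others. Adding trials to bring their number up to $k$ only makes this more likely. By Fact \ref{fct:hoeffding}, the event \eqref{eq:bad} has probability at most $e^{-k\eps^2/2}$.

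There are $Nk^{2m}$ such events. Suppose that none occurs, and let $A$ be any of the sets $E_w$ or $Z\setminus E_w$. We claim that $\cD_S(A)\le\cD(A)+\eps$. Let $T$ be the set of sample points in $A$. If $T$ is empty, the claim is clear. Otherwise Lemma \ref{lem:inner} gives $B\in\cB$ and $s\in T^{2m}$ with $T\subseteq B_s\subseteq A$, and so
\[
 \cD_S(A)=\cD_S(B_s)\le\cD(B_s)+\eps\le\cD(A)+\eps .
\]
The claims for $E_w$ and $Z\setminus E_w$ together say that $|\cD(E_w)-\cD_S(E_w)|\le\eps$.
\end{proof}

\section{Sample complexity II}

Solving for $k$ gives the main theorem of \cite{U}.

\begin{thm}\label{thm:main}
Let $\cH$ be the hypothesis class of a binary neural network $\cC$ with $m$ weights, whose activations are definable in an o-minimal expansion of the real field. There is a constant $\hat C$, depending only on $\cC$, with the following property. For every $\cD$ and all $\eps,\delta>0$, if
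\begin{equation}\label{eq:main}
 k\ge\hat C\left[\frac m{\eps^2}\log\frac{2m}{\eps^2}+\frac1{\eps^2}\log\frac4\delta\right],
\end{equation}
then with probability at least $1-\delta$ over $S\sim\cD^k$, all $h\in\cH$ simultaneously satisfy $|L_\cD(h)-L_S(h)|\le\eps$.
\end{thm}

\begin{proof}
We may assume $\eps,\delta<1$, since otherwise the conclusion is trivial. Take $\hat C=24+4\log N$ and put $c=8m/\eps^2$. Since $\log c\le3\log(2m/\eps^2)$ and $\log(N/\delta)\le(1+\log N)\log(4/\delta)$, condition \eqref{eq:main} implies
\begin{equation}\label{eq:explicit}
 k\ge\frac{8m}{\eps^2}\log\frac{8m}{\eps^2}+\frac4{\eps^2}\log\frac N\delta .
\end{equation}
In particular $k\ge4m/\eps$. From $\log k\le\log c+k/c$ and \eqref{eq:explicit} we get
\[
 2m\log k-\frac{k\eps^2}2\le2m\log c-\frac{k\eps^2}4\le\log\frac\delta N .
\]
Thus $Nk^{2m}e^{-k\eps^2/2}\le\delta$, and Theorem \ref{thm:tail} applies.
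\end{proof}

The proof shows that \eqref{eq:explicit} already suffices. There the coefficient of the first term is absolute, and the network enters, apart from $m$, only through $\log N$.

Some dependence on the network is unavoidable, even for $m=1$, as the familiar sine example shows. Let $\sigma$ be the restriction of $\sin$ to $[0,2^d\pi]$, extended by zero, and let $\cF(x,w)=1$ exactly when $\sigma(wx)<0$. For non-dyadic $w\in(0,1)$ and $1\le i\le d$, the value $\cF(2^i\pi,w)$ is the $i$th binary digit of $w$. If $\cD$ is uniform on the $d$ examples $(2^i\pi,0)$, then every sample of size at most $d/2$ admits an $h\in\cH$ with $L_S(h)=0$ and $L_\cD(h)\ge1/2$.

\end{document}
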